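# Bounds on the Number of Hidden Neurons for Every Finite Input Set at Finite Precision

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper studies how many hidden threshold neurons a perceptron with one hidden layer needs in order to realize arbitrary functions on a given $k$-element subset of $E^n$. Huang and Huang showed that $k-1$ always suffice and that collinear inputs can require this many. Here the number is determined, up to an absolute constant factor, for *each individual input set*, for any number of outputs, and for any precision of at least $\log_2 k$ bits. It is given by an explicit formula in the sizes and dimensions of the subsets of the input set. No condition is placed on the position or separation of the inputs, or on the relation between $k$ and $n$. Bounds for binary-valued functions are also obtained.

## I. INTRODUCTION

A basic question about a multilayer perceptron (MLP) is "*how many hidden neurons are required by the inputs actually at hand?*". Huang and Huang [1, Theorem 1 and Corollary 1] proved that $k-1$ threshold neurons in one hidden layer can realize any function from a $k$-element set $S\subset E^n$ into $E^d$; see also [2]. This bound depends only on the size of $S$. As recalled in Section IV, it cannot be lowered for any $S$ if unlimited precision is demanded (compare [3]). An improvement must therefore take the precision into account.

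Let $N(S,d,b)$ be the least $m$ such that every function $S\to[0,1]^d$ is realized by an MLP with $m$ hidden neurons, with error at most $2^{-b}$ in every output at every input. Write $\dim T$ for the dimension of the smallest linear variety (affine subspace) containing $T$, and take $\log$ to base two. Define

$$\psi(r)=\frac{r}{\log 4r},\qquad \Phi(S,B)=\max_{T\subseteq S,\ |T|\ge2}\ \min\left\{|T|,\ B\,\psi\!\left(\frac{|T|}{\dim T}\right)\right\}.\tag{1}$$

The main result, Theorems 3 and 4 together, is that there is an absolute constant $C$ such that

$$\tfrac1{10}\,\Phi(S,bd)\ \le\ N(S,d,b)\ \le\ C\,\Phi(S,bd)\tag{2}$$

for every set $S$ with $k\ge2$ elements, every $d\ge 1$, and every integer $b\ge\max\{8,\log k\}$. Since $\Phi\le k$, this recovers the order of the bound in [1], and it replaces that bound by the correct order whenever it is not tight.

The closest earlier results concern special input sets. For inputs in general position, Baum [4] realized binary-valued functions with about $k/n$ neurons, and [1, Section V] extended this to sets with a suitable decomposition. Applied bit by bit, Baum's construction uses $O(bdk/n)$ neurons. Even in that case, (2) saves a factor $\log(4k/n)$. On $\{0,1\}^n$, Johnston [5] recently reduced the number of hyperplanes needed to cover an arbitrary subset exactly from $O(2^n/n)$ [6] to $O(2^n/n^2)$. This gives the upper bound in (2) for that particular set. Other constructions use ReLU neurons and general position [7], or further layers and separated inputs [8], [9].

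Section II covers the input set by affinely independent subsets whose linear varieties contain no other input. The existence of one such variety is a Sylvester–Gallai question, studied in [10]–[12]. The covering theorem uses the rescaling method of Forster [13] and Barthe [14]. It also uses the idea, found in [15], that short linear dependences force correlations which the rescaling makes rare. Its random selection rule and duality step follow the pattern of contention resolution schemes [16].

Section III turns these covers into an MLP. A cover may miss a few inputs, and the resulting errors are repaired by giving the output weights the structure of an expander code [17]. Section IV derives the lower bound by a standard counting argument and evaluates (2) in two examples. Section V treats binary-valued functions, and Section VI concludes the paper.

## II. ELEMENTARY SUBSETS OF THE INPUT SET

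A hidden neuron outputs $1$ if $a^Tx>c$ and $0$ otherwise. Each output of the MLP is an affine function of the hidden outputs, so using the values $\pm1$ would change nothing. All weights are unrestricted real numbers and may depend on the function being realized.

An input $x$ is identified with the vector $(x,1)\in E^{n+1}$, and $\langle T\rangle$ denotes the linear span of $T$. Thus $\dim\langle T\rangle=\dim T+1$ for nonempty $T\subseteq S$. A *$q$-random* subset of $S$ contains each element independently with probability $q$. On $[1,\infty)$, the function $\psi$ is increasing and unbounded, and $\psi(\lambda r)\le\lambda\psi(r)$ for $\lambda\ge1$.

*Definition 1:* A subset $I$ of $S$ is *elementary* if it is linearly independent and $S\cap\langle I\rangle=I$.

Single elements are elementary, as are all subsets of an elementary set.

*Definition 2:* A finite family of nonzero vectors, with repetitions allowed, is *$r$-sparse* if every subfamily of rank $j$ has at most $rj$ members.

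The first lemma is the construction with two parallel hyperplanes used in [1], [4].

*Lemma 1:* If $X\subseteq S$ is contained in a union of $q$ elementary sets, then the indicator function of $X$ is realized on $S$ by $2q$ hidden neurons.

*Proof:* The set $X$ is a disjoint union of at most $q$ elementary sets. Let $I$ be one of them. A real vector space is not a finite union of proper subspaces, so some linear functional $\varphi$ vanishes on $\langle I\rangle$ and at no element of $S-I$. For small $\eta>0$, the indicator of $I$ is the difference of the neurons $\varphi>-\eta$ and $\varphi>\eta$. ∇∇

*Lemma 2:* Let $U_0$ be a subspace of $E^{n+1}$ and let $R>0$. There is a subspace $U\supseteq U_0$ such that

$$|S\cap U|\ge R(\dim U-\dim U_0)$$

and the images of the elements of $S-U$ in $E^{n+1}/U$ form an $R$-sparse family.

*Proof:* Choose $U\supseteq U_0$ to maximize $|S\cap U|-R\dim U$. Comparison with $U_0$ gives the inequality. If $T\subseteq S-U$ had rank $j$ in the quotient and $|T|>Rj$, then $U+\langle T\rangle$ would give a larger value. ∇∇

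Call two nonzero vectors *close* if the cosine of their angle has absolute value at least $1/2$. Among any three nonzero vectors in a plane, two are close.

*Lemma 3:* Let $R$ be a positive integer. For any $R$-sparse family, there is an inner product in which each nonzero vector is close to at most $6R$ members.

*Proof:* For positive definite matrices $P$ with eigenvalues at most one, put

$$F(P)=\sum_v\ln(v^TPv)-R\ln\det P,$$

where $v$ runs over the family. By Horn's theorem [18], an $R$-sparse family can be partitioned into $R$ linearly independent subfamilies, possibly empty. If the columns of $A$ form one of them, then

$$\prod_{v\in A}v^TPv\ \ge\ \det(A^TPA)\ \ge\ \det(A^TA)\det P .$$

The first inequality is Hadamard's. The second follows from eigenvalue interlacing, since the eigenvalues of $P$ are at most one. Hence $F$ is bounded below. Choose $P$ with $F(P)<\inf F+0.1$, and use the inner product $u^TPv$.

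Suppose that a unit vector $u$ is close to $q$ members, and put $P'=P-\frac12Puu^TP$. Then $P'$ is admissible and $\det P'=\frac12\det P$. No value $v^TPv$ increases, and $q$ of these values are multiplied by at most $7/8$. Thus $-0.1<R\ln2-q\ln(8/7)$, which gives $q\le6R$. ∇∇

Elementary sets will be produced by the following procedure.

*Definition 3:* Order $S$ as $x_1,x_2,\dots$, and let some elements be *marked*. A *scan* starts with $I_0=\varnothing$. The element $x_i$ is *offered* if $I_{i-1}\cup\{x_i\}$ is elementary. If it is both offered and marked, then $I_i=I_{i-1}\cup\{x_i\}$. Otherwise $I_i=I_{i-1}$. The output is the last of these sets.

A pair $(x_i,x_l)$ with $i<l$ is a *conflict* if $I_{i-1}\cup\{x_i\}$ and $I_{i-1}\cup\{x_l\}$ are elementary but $I_{i-1}\cup\{x_i,x_l\}$ is not.

For the rest of this section, $S$ is $r$-sparse, $r\ge1$ is a power of two, and

$$p=2^{-12}/r.\tag{3}$$

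*Lemma 4:* Fix an order, the marks, and $W=\{x_1,\dots,x_j\}$. There is a set $Z\subseteq S$ with $|Z|\le2r|I_j|$ such that at most $48rj$ conflicts $(x,z)$ have $z\in W-Z$.

*Proof:* Apply Lemma 2 with $U_0=\langle I_j\rangle$ and $R=2r$, and put $Z=S\cap U$. Then

$$2r(\dim U-|I_j|)\le|Z|\le r\dim U.$$

So $\dim U\le2|I_j|$ and $|Z|\le2r|I_j|$.

Apply Lemma 3 in $E^{n+1}/U$. For $v\in S-Z$, let $\Gamma(v)$ be the set of elements of $S-Z$ whose images are close to that of $v$. For $v\in Z$, let $\Gamma(v)$ be empty. Then $|\Gamma(v)|\le12r$. In particular, at most $12rj$ of the conflicts being counted have $x\in\Gamma(z)$.

Consider any other conflict $(x,z)$ with $z\in W-Z$. Write $x=x_i$ and $I=I_{i-1}$, and put

$$K=\bigl(S\cap\langle I\cup\{x,z\}\rangle\bigr)-I .$$

Since $I\cup\{x\}$ is elementary, $I\cup\{x,z\}$ is independent. It is not elementary, so $K-\{x,z\}$ is nonempty. Each $y\in K-\{x,z\}$ satisfies $y\equiv\alpha x+\beta z$ modulo $\langle I\rangle$, and hence modulo $U$. Here $\alpha\beta\ne0$, because $I\cup\{x\}$ and $I\cup\{z\}$ are elementary.

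If $x\in Z$, the image of $y$ is a nonzero multiple of that of $z$, so $y\in\Gamma(z)$. If $x\notin Z$, the images of $x$ and $z$ are not close and hence not parallel. The images of $x,y,z$ are then three nonzero vectors in a plane, so $y\in\Gamma(x)\cup\Gamma(z)$.

Consequently, for some $v\in\{x,z\}$, at least half of the nonempty set $K-\{x,z\}$ lies in $\Gamma(v)$. This gives

$$|K-\{v\}|\le3\,|(K-\{v\})\cap\Gamma(v)|.\tag{4}$$

Assign the conflict to one such $v$.

Now fix $v\in W$. For a conflict assigned to $v$, the set $K-\{v\}$ consists of all elements of $S$ that are nonzero multiples of the other member of the conflict, modulo $\langle I_{i-1}\cup\{v\}\rangle$. These subspaces are nested and grow with $i$. Therefore, if two of the sets $K-\{v\}$ intersect, one contains the other. The maximal ones are disjoint, and by (4) their union has at most $3|\Gamma(v)|\le36r$ elements.

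Different conflicts assigned to $v$ have different other members, all lying in this union. The total count is thus at most $12rj+36rj$. ∇∇

*Lemma 5:* There is a distribution $\mu$ on the orders of $S$ with the following property. If the order is drawn from $\mu$ and an independent $p$-random subset is marked, then each element is offered with probability at least $3/4$.

*Proof:* First fix any order and any $W=\{x_1,\dots,x_j\}$. Suppose that $z\in W$ is not offered, and take the least $i$ for which $I_i\cup\{z\}$ is not elementary. Then $(x_i,z)$ is a conflict and $x_i$ is marked. So at least one of the following holds:

1. $z$ belongs to the set $Z$ of Lemma 4.
2. $z\notin Z$, and there are more than $384r$ conflicts $(x,z)$.
3. One of the first $384r$ conflicts $(x,z)$ has $x$ marked.

The expected number of elements of the first kind is at most $2rpj$. By Lemma 4, there are at most $j/8$ of the second kind. Whether $(x_i,z)$ is among the first $384r$ conflicts of $z$ depends only on the marks before $x_i$. Hence $z$ is of the third kind with probability at most $384rp$. By (3), the expected number of elements of $W$ that are not offered is at most

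$$j/8+386rpj<j/4.$$

Now take any probability vector on $S$, and order $S$ so that its entries satisfy $\pi_1\ge\pi_2\ge\cdots$. Put $\pi_{|S|+1}=0$. Summation by parts gives

$$\sum_i\pi_i\Pr(x_i\text{ is not offered})\le\sum_j(\pi_j-\pi_{j+1})\frac j4=\frac14 .$$

The minimax theorem, applied to the finite game between orders and elements, yields $\mu$. ∇∇

The next proof uses Hoeffding's inequality [19]. If $\Delta$ is the average of $L$ independent variables of mean zero, each confined to an interval of length one, then

$$\mathbb E\,e^{L\Delta}\le e^{L/8},\qquad\text{and hence}\qquad\Pr(\Delta\ge1/4)\le e^{-L/8}.\tag{5}$$

The averaging over partitions below is adapted from the same paper.

*Theorem 1:* Let $L\ge L_0\ge8$ be powers of two with $Lp\le1$, and let $T$ be an $Lp$-random subset of $S$. Using further randomness, one can choose at most $8L+L_0^2$ subsets of $T$, each elementary in $S$, such that for every $x\in S$,

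$$\Pr(x\in T\text{ and }x\text{ is in none of the chosen sets})\le4e^{-L_0/8}.$$

*Proof:* Given $T$, a *trial* is a scan with order drawn from $\mu$, in which each element of $T$ is marked independently with probability $1/L$ and no other element is marked. Let $F_x(T)$ be the probability that $x$ is offered in a trial. By Lemma 5, $\mathbb EF_x(T)\ge3/4$. We first show that

$$\Pr\bigl(F_x(T)<1/2\bigr)\le e^{-L/8}.\tag{6}$$

Draw an order from $\mu$, and place each element of $S$ independently and uniformly in one of $L$ parts $Q_1,\dots,Q_L$. Let $\xi_i$ indicate that $x$ is offered when the marked set is $T\cap Q_i$. For a fixed order and partition, the $\xi_i$ are independent functions of $T$. So (5) applies to

$$\Delta=\frac1L\sum_i(\mathbb E_T\xi_i-\xi_i).$$

The average of $\Delta$ over orders and partitions is $\mathbb EF_x-F_x(T)$. By Jensen's inequality, this average satisfies the same exponential moment bound, and (6) follows.

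The construction is recursive in $L$. If $L=L_0$, take the outputs of $L^2$ independent trials. When $x\in T$ and $F_x(T)\ge1/2$, each output contains $x$ with probability at least $1/(2L)$. The failure probability for $x$ is therefore at most $e^{-L/8}+e^{-L/2}$.

If $L>L_0$, take the outputs of $4L$ independent trials, generated as follows. Give each element of $T$ its own sequence of independent coins, with heads probability $1/L$. Whenever that element is offered, let its next unused coin decide whether it is marked. Each coin is fresh when used, and marks on elements that are not offered have no effect. So the trials have the required joint distribution.

Let $T'$ contain the elements of $T$ whose first $L$ coins are all tails. This event has probability $(1-1/L)^L<1/2$. Add the other elements of $T$ to $T'$ independently, with the probability that brings the total to $1/2$. Then $T'$ is an $(Lp/2)$-random subset of $S$. Apply the construction to $T'$ with $L/2$ in place of $L$.

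An element of $T-T'$ is covered if it is offered in at least $L$ of the $4L$ trials. By (5) and (6), the probability that $x$ is offered fewer times is at most $e^{-L/8}+e^{-L/2}$.

Over all levels of the recursion, at most $8L+L_0^2$ sets are chosen. The failure probability for $x$ is at most $2\sum_{i\ge0}e^{-2^iL_0/8}\le4e^{-L_0/8}$. ∇∇

## III. FUNCTION REALIZATION AT FINITE PRECISION

Section III-A realizes integer-valued functions exactly on a sparse set. Section III-B removes the sparsity condition.

### A. Realization on Sparse Sets

Function values will be written in a base $V$ that is a small power of $r$, and each digit will cost $O(r)$ neurons. Since Theorem 1 may miss an input, a few digits of each value may be lost. The following lemma supplies weights with which any small set of lost digits can be made up by bounded changes in the other positions.

*Lemma 6:* Let $t,V$ be positive integers, and put $s=2t$ and $\theta=1/(256(V+8)^4)$. There are real numbers $w_1,\dots,w_s$, with $w_j=V^{j-1}$ for $j\le t$, that have the following property. For every $J\subseteq\{1,\dots,s\}$ with $|J|\le\theta s$, and all integers $y_j$ with $|y_j|\le V$, there are integers $a_j$ with $|a_j|\le2$ such that

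$$\sum_{j\in J}y_jw_j=\sum_{j\notin J}a_jw_j.\tag{7}$$

*Proof:* Put $D=V+8$. Form a bipartite graph between $s$ *positions* and $t$ *checks*. Each position makes $D$ independent uniform choices of a check, and repeated edges are merged. Let $\partial X$ be the set of checks adjacent to a set $X$ of positions.

If $|X|=i$ and $|\partial X|<(D-2)i$, then at least $2i$ of the $Di$ choices made by $X$ repeat an earlier one. For $1\le i\le4\theta s$, the probability that such an $X$ exists is at most

$$\binom si\binom{Di}{2i}\left(\frac{2Di}{s}\right)^{2i}\le\left(\frac{e^3D^4i}{s}\right)^i<3^{-i}.$$

These bounds sum to less than one. So the graph can be fixed with

$$|\partial X|\ge(D-2)|X|\qquad\text{whenever }|X|\le4\theta s.\tag{8}$$

For each check, require the weights of its adjacent positions to sum to zero. The solutions of these $t$ equations form a space of dimension at least $t$. Hence some $t$ coordinates can be prescribed freely. Number these positions first, and choose a solution $w$ with $w_j=V^{j-1}$ for $j\le t$.

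The case $J=\varnothing$ is trivial. Otherwise, start with $X=J$, and repeatedly add to $X$ an outside position having at least three neighbors in $\partial X$. After $i$ additions,

$$|\partial X|\le D|J|+(D-3)i.$$

At $i=2|J|+1$ this would contradict (8), since then $|X|\le4|J|$. So the process stops with $|X|\le3|J|$, and every outside position then has at most two neighbors in $\partial X$.

For each nonempty $Y\subseteq X$, at least $2|\partial Y|-D|Y|\ge(D-4)|Y|$ checks have exactly one neighbor in $Y$. So some position in $Y$ is adjacent to at least $D-4$ such checks. Remove positions of this kind from $X$ one at a time, and list them in reverse order. Each position in the list then has at least $D-4$ *own* checks, meaning checks adjacent to no earlier position in the list. It has at most four other checks.

Extend $y$ by zero outside $J$, and go through the list. At each position, make its coordinate zero by adding or subtracting the incidence vectors of some of its own checks, each at most once. This is possible because at most four earlier operations have affected the coordinate, so its absolute value is at most $V+4=D-4$. Coordinates already cleared are not changed.

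The resulting vector $a$ vanishes on $X\supseteq J$. No check is used twice, so $|a_j|\le2$ outside $X$. Every incidence vector is orthogonal to $w$, which proves (7). ∇∇

*Theorem 2:* There is an absolute constant $C_1$ with the following property. Let $S$ be $r$-sparse with at most $k$ elements, where $r\ge1$ and $k\ge2$, and let $b\ge\log k$ be an integer. Then every function $f:S\to\{0,\dots,2^b-1\}$ is realized exactly with at most $C_1b\,\psi(r)$ hidden neurons.

*Proof:* Increasing $r$ by a bounded factor, we may assume that it is a power of two and exceeds a large absolute constant. If $r\ge k$, then $b\psi(r)\ge k/3$, and Lemma 1 applied to single elements suffices. So assume $r<k$.

Let $V$ be the largest power of two with $V^{11}\le r$. Put $L_0=V^5$ and $t=\lceil b/\log V\rceil$. Since $V<k$, we have $t\le2b/\log V$. Take $s,\theta,w$ from Lemma 6 and $p$ from (3). Expansion in base $V$ gives

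$$f=\sum_{j=1}^sw_jf_j,\qquad f_j:S\to\{0,\dots,V-1\},$$

where $f_j=0$ for $j>t$.

Carry out the following independently for each $j$. Choose a uniformly random function $g_j:S\to\{0,\dots,V-1\}$, and let $h_j=(f_j-g_j)\bmod V$. Then

$$f_j=g_j+h_j-Vc_j,\qquad c_j:S\to\{0,1\}.$$

The function $h_j$ is also uniformly random. So each of the $2V$ level sets of $g_j$ and $h_j$ is $(1/V)$-random. Apply Theorem 1 to each of them with $L=1/(pV)$. Since $L\ge L_0^2$, this gives at most $9/(pV)$ elementary sets for each level set. Apply Theorem 1 also to $S$ itself, with $L=1/p$, obtaining at most $9/p$ elementary sets.

Say that $x$ *fails at $j$* if it belongs to one of these $2V+1$ sets and is missed by the elementary sets chosen for it. This has probability at most

$$\delta=4(2V+1)e^{-V^5/8}.$$

The quantity $\theta\ln(1/\delta)$ grows linearly in $V$. As $r$ is large, it follows that $\delta^\theta\le1/(2V)$. Let $J_x$ be the set of positions at which $x$ fails. By independence over $j$,

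$$\Pr(|J_x|>\theta s)\le2^s\delta^{\theta s}\le V^{-s}\le k^{-2}.$$

Fix an outcome in which $|J_x|\le\theta s$ for all $x\in S$.

For each $x$, apply Lemma 6 with $J=J_x$ and $y_j=f_j(x)$. This gives integers $a_j(x)\in[-2,2]$, which we set to zero for $j\in J_x$. Let $G_j$ be the set of inputs that do not fail at $j$. By (7), the identity

$$f=\sum_{j=1}^sw_j\,\mathbf 1_{G_j}\,(g_j+h_j-Vc_j+a_j)\tag{9}$$

holds on all of $S$.

The intersection of $G_j$ with each level set of $g_j$ is covered by $9/(pV)$ elementary sets. By Lemma 1, $\mathbf 1_{G_j}g_j$ therefore needs at most $18/p$ neurons, and so does $\mathbf 1_{G_j}h_j$. Every subset of $G_j$ is covered by $9/p$ elementary sets. Hence $\mathbf 1_{G_j}c_j$ needs at most $18/p$ neurons, and $\mathbf 1_{G_j}a_j$, which has at most four nonzero values, needs at most $72/p$.

Thus (9) uses at most $126s/p=O(rb/\log V)=O(b\,\psi(r))$ hidden neurons. ∇∇

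### B. Realization on Arbitrary Sets

*Theorem 3:* There is an absolute constant $C$ such that $N(S,d,b)\le C\,\Phi(S,bd)$ for every set $S\subset E^n$ with $k\ge2$ elements, every $d\ge1$, and every integer $b\ge\max\{8,\log k\}$.

*Proof:* Write $B=bd$ and $\Phi=\Phi(S,B)$. Any two-element subset shows that $\Phi\ge2$. If $\Phi=k$, the bound of [1] applies. Otherwise, the term $T=S$ in (1) gives $B\psi(k/\dim S)\le\Phi$. So there is an $r\ge1$ with $B\psi(r)=\Phi$.

Apply Lemma 2 with $U_0=\{0\}$ and $R=r$, and put $A=S\cap U$. If $|A|\ge2$, then $|A|\ge r\dim U>r\dim A$. Hence $B\psi(|A|/\dim A)>\Phi$, and (1) forces $|A|\le\Phi$. The same inequality is clear if $|A|\le1$. The set $S-A$ is $r$-sparse, since taking a quotient cannot increase rank.

Round each of the $d$ components of the given function to $2^{-b}\{0,\dots,2^b-1\}$, with error at most $2^{-b}$. By Theorem 2, the rounded function is realized on $S-A$ with at most $dC_1b\psi(r)=C_1\Phi$ neurons.

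This MLP may have wrong outputs on $A$. For each $x\in A$, add the two neurons that realize the indicator of $\{x\}$ on $S$, and use them to correct all $d$ outputs at $x$. The total is at most $(C_1+2)\Phi$. ∇∇

## IV. A MATCHING LOWER BOUND

The function-counting theorem [20], [21] states that a threshold neuron has at most $2\sum_{i=0}^{\nu}\binom{\kappa-1}{i}$ output patterns on $\kappa$ points of a $\nu$-dimensional linear variety. For $T\subseteq S$ with $\kappa=|T|\ge2$ and $\nu=\dim T$, this number is at most

$$2(e\kappa/\nu)^\nu\le2^{H+1},\qquad\text{where }H=\nu\log(4\kappa/\nu)\ge2.\tag{10}$$

Note that $\kappa/H=\psi(\kappa/\nu)$.

*Observation 1:* Let $\Lambda$ be a $j$-dimensional subspace of $E^q$. The points of $[0,1]^q$ within distance $\varepsilon$ of $\Lambda$ in the maximum norm have volume at most $4^q\varepsilon^{q-j}$.

*Proof:* For such a point $y$, the polytope $\{z\in\Lambda:\|z-y\|_\infty\le\varepsilon\}$ has a vertex $z$. At this vertex, $z_i=y_i\pm\varepsilon$ for $j$ coordinates that are linearly independent on $\Lambda$. There are at most $2^{q+j}$ choices of these coordinates and signs. For each choice, the $j$ coordinates of $y$ determine $z$ and confine every other coordinate of $y$ to an interval of length $2\varepsilon$. The volume is thus at most $2^{q+j}(2\varepsilon)^{q-j}$. ∇∇

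*Theorem 4:* For every finite $S$ with at least two elements, every $d\ge1$, and every $b\ge8$, we have $N(S,d,b)\ge\Phi(S,bd)/10$.

*Proof:* Let $m=N(S,d,b)$ and $B=bd$, and take $T$ as above. There are at most $2^{m(H+1)}$ choices for the hidden outputs on $T$. For each choice, the realizable functions form a subspace of $E^{\kappa d}$ of dimension at most $(m+1)d$. The $2^{-b}$-neighborhoods of these subspaces cover the unit cube. By Observation 1,

$$1\le2^{m(H+1)}\,4^{\kappa d}\,2^{-B(\kappa-1-m)}.$$

Taking logarithms and using $\kappa\le2(\kappa-1)$ gives

$$m\ \ge\ (\kappa-1)\,\frac{(b-4)d}{B+H+1}.\tag{11}$$

Now $\kappa-1\ge\kappa/2$, $(b-4)d\ge B/2$, and $B+H+1\le\frac52\max\{B,H\}$. Hence $m\ge\frac1{10}\min\{\kappa,B\kappa/H\}$. Maximizing over $T$ completes the proof. ∇∇

Theorems 3 and 4 establish (2). In the following corollaries, $b\ge\max\{8,\log|S|\}$ and the implied constants are absolute.

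*Corollary 1:* If $S$ consists of $k>n$ points in general position in $E^n$, then

$$N(S,d,b)=\Theta\!\left(\min\left\{k,\ \frac{bdk}{n\log(4k/n)}\right\}\right).$$

*Proof:* The minimum displayed is the term $T=S$ in (1). No other subset of dimension $n$ gives more. A subset of smaller dimension has $|T|/\dim T\le2$, so its term is at most $\psi(2)/\psi(1)=4/3$ times that of $S$. ∇∇

*Corollary 2:* If $S=\{1,\dots,q\}^n$ with $q\ge2$, then

$$N(S,d,b)=\Theta\!\left(q^n\min\left\{1,\ \frac{bd}{n^2\log q}\right\}\right).$$

*Proof:* A $\nu$-dimensional variety projects injectively onto some $\nu$ coordinates, so it contains at most $q^\nu$ inputs. Since $q^\nu/\nu$ is nondecreasing over the positive integers, the maximum in (1) is attained at $T=S$. Finally, $\log(4q^n/n)=\Theta(n\log q)$. ∇∇

*Remarks:*

1. Taking $T=S$ in (11) and using [1] shows that $N(S,d,b)=k-1$ for all sufficiently large $b$. The bound of Huang and Huang is thus the limiting case of unlimited precision.
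2. The order $\log k$ in the condition on $b$ cannot be lowered. On $k$ collinear inputs with alternating values $0$ and $1$, an error of at most $1/4$ already requires $k-1$ neurons, by the argument of [1]. However, $\Phi(S,b)\le bk/\log4k$.

## V. BOUNDS FOR BINARY-VALUED FUNCTIONS

The covering theorem also applies to two-category classification. Put

$$\rho(S)=\max_{T\subseteq S,\ |T|\ge2}\frac{|T|}{\dim T}.$$

This equals $k$ for collinear inputs and $\max\{2,k/n\}$ for inputs in general position. Every set $S$ is $\rho(S)$-sparse.

*Theorem 5:* Every binary-valued function on a set $S$ with $k\ge2$ elements is realized exactly with $O(\rho(S)+\log^2k)$ hidden neurons. Some dichotomy of $S$ requires at least $\psi(\rho(S))/5$ hidden neurons, even if only the sign of the output is prescribed.

*Proof:* Let $r$ and $L_0$ be the least powers of two with $r\ge\max\{\rho(S),\log k\}$ and $L_0\ge24\log k$. Apply Theorem 1 with $L=1/p$, so that $T=S$. Since $4e^{-L_0/8}<1/k$, some outcome covers all of $S$ by $2^{15}r+L_0^2$ elementary sets. Lemma 1 gives the upper bound.

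For the lower bound, take $T$ attaining $\rho(S)$ and use the notation of (10). Suppose that $m$ hidden neurons suffice for every dichotomy. Applying the function-counting theorem to both layers gives

$$2^\kappa\le2^{m(H+1)}\cdot2\kappa^m.$$

Since $\log\kappa\le H$, it follows that $m\ge(\kappa-1)/(2H+1)\ge\kappa/(5H)$. ∇∇

## VI. CONCLUSION

The results describe the capability of an MLP of fixed size. Let $b\ge\max\{8,\log k\}$. If $m$ hidden neurons can realize all functions $S\to[0,1]^d$ to $b$ bits, then every subset $T$ with at least two elements satisfies

$$|T|\le10m\qquad\text{or}\qquad bd\,|T|\le10m\,\dim T\,\log\frac{4|T|}{\dim T}.$$

Conversely, the same condition with $m/C$ in place of $10m$ is sufficient. At this precision, counting on subsets is therefore the only obstruction, up to a constant factor.

The constant $C$ given by the proof is very large, so the improvement over $k-1$ concerns the order of growth. No bound is claimed on the size of the weights or on the time needed to find them. For precision much lower than $\log k$ bits, including the binary case, the exact order for each input set is not determined here.

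## REFERENCES

[1] S.-C. Huang and Y.-F. Huang, "Bounds on the number of hidden neurons in multilayer perceptrons," *IEEE Trans. Neural Networks*, vol. 2, pp. 47–55, 1991.

[2] M. A. Sartori and P. J. Antsaklis, "A simple method to derive bounds on the size and to train multilayer neural networks," *IEEE Trans. Neural Networks*, vol. 2, pp. 467–471, 1991.

[3] E. D. Sontag, "Remarks on interpolation and recognition using neural nets," in *Advances in Neural Information Processing Systems*, 1990, pp. 939–945.

[4] E. B. Baum, "On the capabilities of multilayer perceptrons," *J. Complexity*, vol. 4, pp. 193–215, 1988.

[5] T. Johnston, "Exact hyperplane covers using $O(2^n/n^2)$ hyperplanes," arXiv:2612.40891, 2026.

[6] J. Aaronson, C. Groenland, A. Grzesik, T. Johnston, and B. Kielak, "Exact hyperplane covers for subsets of the hypercube," *Discrete Math.*, vol. 344, art. 112490, 2021.

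[7] S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer, "Network size and weights size for memorization with two-layers neural networks," arXiv:2006.02855, 2020.

[8] R. Vershynin, "Memory capacity of neural networks with threshold and ReLU activations," arXiv:2001.06938, 2020.

[9] S. Rajput, K. Sreenivasan, D. Papailiopoulos, and A. Karbasi, "An exponential improvement on the memorization capacity of deep threshold networks," arXiv:2106.07724, 2021.

[10] S. Hansen, "A generalization of a theorem of Sylvester on the lines determined by a finite point set," *Math. Scand.*, vol. 16, pp. 175–180, 1965.

[11] W. Bonnice and M. Edelstein, "Flats associated with finite sets in $P^d$," *Nieuw Arch. Wisk.*, vol. 15, pp. 11–14, 1967.

[12] Z. Dvir, S. Saraf, and A. Wigderson, "Improved rank bounds for design matrices and a new proof of Kelly's theorem," arXiv:1211.0330, 2012.

[13] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, pp. 612–625, 2002.

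[14] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, pp. 335–361, 1998.

[15] Z. Dvir, S. Saraf, and A. Wigderson, "Breaking the quadratic barrier for 3-LCC's over the reals," in *Proc. 46th ACM Symp. Theory of Computing*, 2014.

[16] C. Chekuri, J. Vondrák, and R. Zenklusen, "Submodular function maximization via the multilinear relaxation and contention resolution schemes," *SIAM J. Comput.*, vol. 43, pp. 1831–1879, 2014.

[17] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inform. Theory*, vol. 42, pp. 1710–1722, 1996.

[18] A. Horn, "A characterization of unions of linearly independent sets," *J. London Math. Soc.*, vol. 30, pp. 494–496, 1955.

[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[20] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. EC-14, pp. 326–334, 1965.

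[21] R. O. Winder, "Partitions of N-space by hyperplanes," *SIAM J. Appl. Math.*, vol. 14, pp. 811–818, 1966.
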